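# GENERIC CALMNESS OF ORDER 2/3 AND NECESSARY OPTIMALITY CONDITIONS FOR A CLASS OF OPTIMIZATION PROBLEMS WITH MONOTONE VARIATIONAL INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization problems constrained by a continuous monotone variational inequality over a compact convex set are studied. The objective is bounded, and it is convex and smooth in the lower level variable $y$. All other constraints involve only the upper level variable $x$. We add a linear function of $y$ to the objective, and we add a constant vector and a positive multiple of the $y$-gradient of the objective to the variational inequality. For almost every such perturbation the problem is calm of order $2/3$, however the data depend on $x$. If the constraint sets are polyhedral, the objective is differentiable, and the perturbed mapping is of class $C^{1,1/2}$, then for almost every perturbation all solutions satisfy the Kuhn–Tucker condition with Mordukhovich coderivatives. No constraint qualification is assumed, and $x$ may range over a separable Banach space. An example shows that $2/3$ cannot be increased and that $1/2$ cannot be decreased. The underlying estimate for the optimal value is extended to bilevel programs with a bounded objective and a nonconvex lower level problem over uniformly bounded compact sets.

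**Key words.** variational inequality constraints, calmness, necessary optimality conditions, generic properties, exact penalties, bilevel programming

**AMS subject classifications.** 90C31, 90C33, 49K40, 49J52

## 1. Introduction.

Let $X$ be a nonempty subset of a Banach space and let $\Omega\subset R^m$ be nonempty, compact, and convex. We consider the optimization problem with a variational inequality constraint

$$\text{(OPVIC)}\qquad \min\ f(x,y)\quad\text{s.t.}\quad x\in X,\quad 0\in F(x,y)+N(y,\Omega),$$

where $N(y,\Omega)$ is the normal cone of convex analysis. Our assumption is the following.

**(A)** For each $x\in X$, the mapping $F(x,\cdot)$ is continuous and monotone on $\Omega$, and $f(x,\cdot)$ is convex and $C^1$ near $\Omega$. The function $f$ is bounded on $X\times\Omega$.

Ye [22], continuing Ye and Ye [23], derived the Kuhn–Tucker condition now called M-stationarity under a calmness condition. She showed that calmness follows from several constraint qualifications, among them linearity of the data, strong regularity, and the absence of abnormal multipliers. It is natural to ask how restrictive these hypotheses are. For programs with inequality constraints only, Clarke [5] gave an answer that needs no smoothness: calmness holds for almost every right-hand side, because the optimal value is monotone in each component of the right-hand side.

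The known answers for equilibrium constraints need more structure. Sard's theorem gives regularity for almost every right-hand side (Spingarn and Rockafellar [18], Scholtes and Stöhr [17]). It requires a number of derivatives that grows with the dimension of $x$, and it fails in infinite dimensions [13]. For semialgebraic or tame data one can use the results of [10, 6]. For subanalytic data some power of the residual is an exact penalty, with an exponent depending on the problem [14]. Generic partial calmness of smooth bilevel programs with scalar $x$ is proved in [12]. Another approach is to assume that the lower level is well behaved at every $x$, as in [4]; the restrictiveness of such assumptions is examined in [11].

The purpose of this paper is to find the counterpart of Clarke's theorem under (A) alone. For $t\ge0$ and $q,c\in R^m$ consider

$$P(t,q,c)\qquad\begin{aligned}&\min\ f(x,y)+\langle c,y\rangle\\ &\text{s.t. } x\in X,\quad 0\in G(x,y)+N(y,\Omega),\end{aligned}$$

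where $G:=F+t\nabla_yf+q$. Let $V(t,q,c)$ be the optimal value. If $f$ is affine in $y$, the perturbation leaves the derivative of $F$ in $y$ unchanged, so it does not regularize the lower level. If $f$ depends on $x$ only, the parameter $t$ disappears. We prove the following results.

1. For almost every $(t,q,c)$,
$$V(t,q+h,c)-V(t,q,c)=o(\|h\|^{2/3})\qquad(h\to0).\tag{1.1}$$
Hence the $2/3$ power of the residual is an exact penalty (Theorem 3.7). A corresponding estimate in the mean has a constant that is polynomial in $m$ and independent of $X$ and $F$ (Theorem 3.8).

2. Suppose that the Banach space is separable, $X$ and $\Omega$ are polyhedral, $f$ is differentiable, and $F,\nabla_yf$ are $C^{1,1/2}$. Then, for almost every $(t,q,c)$, every solution satisfies the Kuhn–Tucker condition (Theorem 4.2).

3. There is a finite dimensional problem over boxes, with $f=0$ and with $F\in C^{1,\alpha}$ for all $\alpha<1/2$, that has the following property. For all $(q,c)$ in a set of positive measure, solutions exist, none satisfies the Kuhn–Tucker condition, and (1.1) fails with every exponent above $2/3$ (Theorem 5.1).

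Thus $C^{1,1/2}$ is the exact threshold in the Hölder scale for the multiplier rule to hold almost everywhere in all dimensions. These results concern almost every parameter and say nothing about a prescribed one. Unlike [22], we do not allow additional constraints that couple $x$ and $y$.

The proof of (1.1) rests on two properties: $V$ is concave in $c$, and it does not increase along the lines $s\mapsto(t+s,q+sc,c)$. The second property comes from the device of adding a multiple of the leader's objective to the follower's, which goes back to Molodtsov [15]. If $t,q,c$ are read as time, position, and velocity, these lines are the trajectories of free transport. In kinetic theory, one transport derivative and two velocity derivatives yield $2/3$ of a derivative in position (Hörmander [9], Bouchut [3]). We prove a pointwise form of this principle. It is modeled on the versions of Alexandrov's theorem for stratified groups [1, 8].

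The paper is arranged as follows. Section 2 collects definitions and known results. Calmness is proved in section 3 and the optimality condition in section 4. Section 5 contains the example, and section 6 treats bilevel programs.

The norm on $R^m$ is Euclidean, $B$ is the open unit ball, and $d(\cdot,S)$ is the distance to a set $S$. A mapping is $C^{1,\alpha}$ if its Fréchet derivative is locally Hölder continuous with exponent $\alpha$. A set is polyhedral if it is the intersection of finitely many closed half-spaces. The letter $C$ denotes constants that may change from line to line.

## 2. Preliminaries.

We refer to [16] for the limiting normal cone, also denoted by $N$. Let $N_\Omega$ be the map $y\mapsto N(y,\Omega)$. Its Mordukhovich coderivative is

$$D^*N_\Omega(y,v)(\eta)=\{\xi:(\xi,-\eta)\in N((y,v),\operatorname{gph}N_\Omega)\}.$$

DEFINITION 2.1. *Let $(\bar x,\bar y)$ be feasible for $P(t,q,c)$. The problem is calm of order $\theta$ at $(\bar x,\bar y)$ with constant $\mu$ if*

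$$f(x,y)+\langle c,y\rangle+\mu\|h\|^\theta\ge f(\bar x,\bar y)+\langle c,\bar y\rangle$$

*for all small $h$ and all $(x,y)$ near $(\bar x,\bar y)$ that are feasible for $P(t,q+h,c)$.*

For $\theta=1$ this is the calmness of [22, Definition 3.4].

DEFINITION 2.2. *Let $X$ be convex and let $f,G$ be differentiable at a feasible point $(\bar x,\bar y)$. The Kuhn–Tucker condition holds there if, for some $\eta\in R^m$,*

$$\begin{aligned}0&\in\nabla_xf(\bar x,\bar y)+\nabla_xG(\bar x,\bar y)^*\eta+N(\bar x,X),\\ 0&\in\nabla_yf(\bar x,\bar y)+c+\nabla_yG(\bar x,\bar y)^*\eta+D^*N_\Omega(\bar y,-G(\bar x,\bar y))(\eta).\end{aligned}\tag{2.1}$$

PROPOSITION 2.3 (see [22, Theorems 3.6 and 4.3, Proposition 4.2]). *If $X\subset R^n$ and $\Omega$ are polyhedral and $f,G$ are affine, then (2.1) holds at every local solution.*

We next introduce the Galilean group. For $z=(t,q,c)$ and $\zeta=(s,h,k)$ in $R^{1+2m}$ and $r>0$, put

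$$z\circ\zeta=(t+s,\ q+h+sc,\ c+k),\qquad r\cdot\zeta=(r^2s,r^3h,rk),$$

$$[\zeta]=\max\{|s|^{1/2},\|h\|^{1/3},\|k\|\},\qquad Q_r=\{\zeta:[\zeta]<r\}.$$

The operation $\circ$ is a group law, its translations preserve Lebesgue measure $\mathcal L$, and the maps $\zeta\mapsto r\cdot\zeta$ are automorphisms. The covering lemma for homogeneous groups (see [7]) therefore gives the usual differentiation theorem.

PROPOSITION 2.4. *Let $\nu$ be a signed Radon measure on an open subset of $R^{1+2m}$, and let $a$ be the density of its absolutely continuous part. For almost every $z$,*

$$|\nu-a(z)\mathcal L|(z\circ Q_r)=o(\mathcal L(Q_r))\qquad(r\downarrow0).$$

DEFINITION 2.5. *Let $I$ be an open interval. A function $W:I\times R^{2m}\to R$ belongs to the class $\mathcal K$ if it is locally bounded, concave in its last argument, and satisfies*

$$W(t+s,q+sc,c)\le W(t,q,c)\qquad(s\ge0,\ \ t,t+s\in I).\tag{2.2}$$

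If $W\in\mathcal K$, then $\zeta\mapsto W(z\circ(r\cdot\zeta))$ is in $\mathcal K$ on its domain. The class is also preserved by positive multiples and by adding an affine function of the last argument. We write $T=\partial_t+\langle c,\nabla_q\rangle$, or $T=\partial_s+\langle k,\nabla_h\rangle$ in the variables $\zeta$.

The following facts are used only in section 5.

PROPOSITION 2.6. (a) *For every compact $Z\subset R^5$ there are a compact set $E$ in some $R^n$ and a bijection $w:E\to Z$ with $\|w(\xi)-w(\xi')\|\le C\|\xi-\xi'\|^{27}$.*

(b) *Let $D$ be a closed cube with $E\subset\operatorname{int}D$. There is a linear operator $g\mapsto\tilde g$ that extends mappings on $E$ to $D$, with $\tilde g(D)\subset\operatorname{co}g(E)$, and has the following property. If $\|g(\xi)-g(\xi')\|\le\|\xi-\xi'\|^9$ on $E$, then $\tilde g$ is $C^2$, its first and second derivatives are bounded by a constant $C$ independent of $g$, and*

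$$\|\tilde g(\xi)-g(\xi^*)\|\le C\,d(\xi,E)^9$$

*whenever $\xi^*\in E$ is nearest to $\xi$. There is also a $C^2$ function $\varrho$ with $d(\cdot,E)^3\le\varrho\le C\,d(\cdot,E)^3$ on $D$.*

Part (a) follows from Assouad's embedding theorem [2]. In (b), $\tilde g$ is the Whitney extension of order zero and $\varrho$ is a multiple of the cube of the regularized distance [19, Chapter VI, section 2]. The standard bounds on the Whitney partition of unity give $\|\nabla^i\tilde g\|\le C\,d(\cdot,E)^{9-i}$ off $E$ for $i=1,2$, which yields the stated smoothness.

## 3. Calmness of order 2/3.

In this section we show that $V\in\mathcal K$ and that every function in $\mathcal K$ has a Taylor expansion almost everywhere.

LEMMA 3.1. *Under* (A), *$V$ belongs to $\mathcal K$ with $I=(0,\infty)$.*

*Proof.* A continuous variational inequality over a compact convex set has a solution. Hence $V$ is finite and locally bounded. It is concave in $c$, being an infimum of affine functions.

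Let $(x,y)$ be feasible for $P(t,q,c)$ and let $s>0$. Choose $y'$ so that $(x,y')$ is feasible for $P(t+s,q+sc,c)$. Adding the two variational inequalities and using the monotonicity of $F+t\nabla_yf$ in $y$, we get

$$s\langle\nabla_yf(x,y')+c,\ y'-y\rangle\le0.$$

By convexity, $f(x,y')+\langle c,y'\rangle\le f(x,y)+\langle c,y\rangle$. This proves (2.2). ∎

LEMMA 3.2. *Every $W\in\mathcal K$ is Lebesgue measurable.*

*Proof.* By concavity and local boundedness, $W$ is Lipschitz in $c$, locally uniformly in all variables. Fix $z=(t,q,c)$ and a small $s>0$, and let $(t_j,q_j,c_j)\to z\circ(-s,0,0)$. Then $c_j':=(q-q_j)/(t-t_j)\to c$, and $W(t,q,c_j')\le W(t_j,q_j,c_j')$ by (2.2). So the lower semicontinuous hull $\underline W$ satisfies

$$\underline W(z)\le W(z)\le\underline W(z\circ(-s,0,0)).$$

In particular, the Borel function $\underline W$ is monotone on each line $s\mapsto z\circ(s,0,0)$. It equals its left limit at all but countably many points of the line. By Fubini's theorem, $W=\underline W$ almost everywhere. ∎

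The next lemma bounds a value of $W$ from both sides by values at points that can be moved in all $1+2m$ directions.

LEMMA 3.3. *There are two finite lists of quadruples $(\alpha_i,\epsilon_i,a_i,b_i)$, each with*

$$\sum\alpha_i=1,\qquad\sum|\alpha_i|\le9,\qquad\epsilon_i=\pm1,\qquad a_i,b_i\in\{-1,1,2\},$$

*such that the following holds. Let $W\in\mathcal K$, $z=(t,q,c)$, $s>0$ with $t\pm s\in I$, and $k,l\in R^m$. Then*

$$\sum_i\alpha_i\,W\big(z\circ(\epsilon_is,\ \epsilon_ia_isk,\ a_ik+b_il)\big)\tag{3.1}$$

*is at least $W(z)$ for the first list and at most $W(z)$ for the second.*

*Proof.* Concavity and (2.2) give

$$\tfrac12W(z\circ(0,0,k))+\tfrac12W(z\circ(0,0,-k))\le W(z)\le2W(z\circ(0,0,k))-W(z\circ(0,0,2k)),\tag{3.2}$$

$$W(z\circ(s,0,0))\le W(z)\le W(z\circ(-s,0,0)).\tag{3.3}$$

To bound $W(z)$ from above, apply (3.2), then (3.3) to each resulting term, and then (3.2) with $l$ in place of $k$. At each step use the upper bound for terms with a positive coefficient and the lower bound for the others. Since

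$$(0,0,ak)\circ(\epsilon s,0,0)\circ(0,0,bl)=(\epsilon s,\epsilon ask,ak+bl),$$

the result has the form (3.1). The opposite choices give the lower bound. ∎

LEMMA 3.4. *Let $W_j\in\mathcal K$ be locally uniformly bounded and converge weak\* in $L^\infty_{\rm loc}$ to a continuous function $W$. Then $W_j\to W$ locally uniformly.*

*Proof.* Average (3.1) over $s\in(\rho^2,2\rho^2)$ and $k,l\in\rho B$. Each map $(s,k,l)\mapsto(\epsilon s,\epsilon ask,ak+bl)$ is a diffeomorphism onto its image. We obtain, at every point $z$,

$$W_j(z)\le\int W_j(z\circ\zeta)K_\rho(\zeta)\,d\zeta,$$

where $K_\rho$ is supported in $Q_{5\rho}$, $\int K_\rho=1$, and $\int|K_\rho|\le9$.

As $z$ ranges over a compact set, the corresponding translates of $K_\rho$ form a compact subset of $L^1$. Hence the right-hand side converges to $\int W(z\circ\zeta)K_\rho(\zeta)\,d\zeta$ uniformly in $z$. As $\rho\downarrow0$, this integral tends uniformly to $W(z)$. The second list gives the matching lower bound. ∎

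LEMMA 3.5. *Let $W$ be measurable on $R^{1+2m}$ with $|W(\zeta)|\le C(1+[\zeta]^2)$. If $TW=0$ and $\nabla_k^2W=0$ as distributions, then $W(s,h,k)=a+\langle b,k\rangle$ almost everywhere, with constant $a$ and $b$.*

*Proof.* Mollification in $(s,h)$ preserves the hypotheses. We may therefore assume that $W=a(s,h)+\langle b(s,h),k\rangle$ with $a,b$ smooth. Taking $\|k\|=1+|s|^{1/2}+\|h\|^{1/3}$ in the growth condition gives

$$\|b(s,h)\|\le C(1+|s|^{1/2}+\|h\|^{1/3}).\tag{3.4}$$

The equation $TW=0$ reads

$$\partial_sa+\langle\nabla_ha+\partial_sb,k\rangle+\langle(\nabla_hb)k,k\rangle=0\qquad\forall k.$$

Thus $a=a(h)$ and $b(s,h)=b(0,h)-s\nabla a(h)$. By (3.4), $\nabla a=0$. The Jacobian of $b$ is skew-symmetric everywhere, so $b$ is affine, and (3.4) forces it to be constant. ∎

THEOREM 3.6. *Let $W\in\mathcal K$. For almost every $z$ there are $\tau\in R$, $y\in R^m$, and a symmetric matrix $A$ such that*

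$$W(z\circ(s,h,k))=W(z)+\tau s+\langle y,k\rangle+\tfrac12\langle Ak,k\rangle+o\big(|s|+\|h\|^{2/3}+\|k\|^2\big).\tag{3.5}$$

*Proof.* The distribution $TW$ is nonpositive and $\nabla_c^2W$ is negative semidefinite. Hence both are Radon measures. Let $z=(t,q,c)$ be a point at which Proposition 2.4 holds for $TW$ and for all entries of $\nabla_c^2W$, and let $\tau$ and $A$ be the densities at $z$. Assume also that

$$\sup_{0<\|k\|\le1}\|k\|^{-2}\big(2W(z)-W(t,q,c+k)-W(t,q,c-k)\big)<\infty.\tag{3.6}$$

The supremum can be taken over rational $k$, so it is measurable in $z$. It is finite for almost every $c$, because a concave function has a second order expansion almost everywhere (Alexandrov's theorem [16, Theorem 13.51]). Thus almost every $z$ has all these properties.

Let $y$ be a supergradient of $W(t,q,\cdot)$ at $c$, and put

$$W_r(\zeta)=r^{-2}\big(W(z\circ(r\cdot\zeta))-W(z)-r\langle y,k\rangle\big),\qquad\Pi(\zeta)=\tau s+\tfrac12\langle Ak,k\rangle.$$

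We must show that $W_r\to\Pi$ uniformly on $Q_1$ as $r\downarrow0$. We have $W_r\in\mathcal K$, and $TW_r\to\tau$, $\nabla_k^2W_r\to A$ as distributions. By (3.6) and concavity,

$$|W_r(0,0,k)|\le C\|k\|^2\qquad(r\|k\|\le1).\tag{3.7}$$

Fix a small $r_0>0$ and define

$$M(r)=\sup_{Q_1}|W_r|,\qquad L(r)=1+\sup_{r\le\rho\le r_0}M(\rho),\qquad\theta=\lim_{r\downarrow0}\frac1{L(r)}\in[0,1].$$

For $1\le R\le r_0/r$ we have $\sup_{Q_R}|W_r|=R^2M(Rr)\le R^2L(r)$. So every sequence $r_j\downarrow0$ has a subsequence along which $W_{r_j}/L(r_j)$ converges weak\* in $L^\infty_{\rm loc}(R^{1+2m})$. The limit minus $\theta\Pi$ satisfies the hypotheses of Lemma 3.5. Hence the limit is $\theta\Pi+a+\langle b,k\rangle$. By Lemma 3.4 the convergence is locally uniform, and then (3.7) gives $a=0$ and $b=0$. Therefore

$$W_r/L(r)\to\theta\Pi\quad\text{uniformly on }Q_1.$$

Suppose that $\theta=0$. Then there is $r_1>0$ with $M(\rho)\le L(\rho)/2$ for all $\rho\le r_1$. It follows that $L(r)\le L(r_1)+L(r)/2$ for $r\le r_1$. So $L$ is bounded, which contradicts $\theta=0$. Hence $\theta>0$ and $W_r\to\Pi$ uniformly on $Q_1$. ∎

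THEOREM 3.7. *Assume* (A). *For almost every $(t,q,c)\in(0,\infty)\times R^{2m}$, relation (1.1) holds. For each such parameter:*

(a) *$P(t,q,c)$ is calm of order $2/3$ at every global solution, with every constant $\mu>0$.*

(b) *There is $\mu>0$ such that, for all $(x,y)\in X\times\Omega$,*

$$f(x,y)+\langle c,y\rangle+\mu\,d\big(-G(x,y),N(y,\Omega)\big)^{2/3}\ge V(t,q,c).$$

*Proof.* Apply Theorem 3.6 to $V$, and take $s=0$, $k=0$ to get (1.1). A point feasible for $P(t,q+h,c)$ has objective value at least $V(t,q+h,c)$, which gives (a).

Since $V(t,\cdot,c)$ is bounded, there is $\mu$ with $V(t,q+h,c)\ge V(t,q,c)-\mu\|h\|^{2/3}$ for all $h$. For (b), take the shortest $h$ such that $0\in G(x,y)+h+N(y,\Omega)$. ∎

*Remark.* If $f$ depends on $x$ only, the theorem holds at $t=0$ for almost every $(q,c)$. In general $t$ cannot be omitted. Let $\omega:[0,1]\to[-\frac12,\frac12]$ be continuous, and take

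$$X=\operatorname{gph}\omega,\qquad\Omega=[-2,2],\qquad F=-x_1,\qquad f=x_2+y^2.$$

At $t=0$, every $y\in\Omega$ is feasible if $x_1=q$, and otherwise $|y|=2$. Hence $V(0,q,c)=\omega(q)-c^2/4$ for $q\in[0,1]$ and $|c|\le1$, and $\omega$ may be nowhere Hölder continuous.

The next estimate is uniform over all problems, so it gives information even when Sard's theorem applies.

THEOREM 3.8. *Assume* (A), *$|f|\le1$, and $\Omega\subset\operatorname{cl}B$. Let $z=(t,q,c)$ be uniformly distributed in a coordinate cube of side $\sigma$ contained in $\{t>0,\ \|c\|\le1\}$. There is an absolute constant $C$ such that, for all $\delta>0$,*

$$\mathbb E\sup_{\|h\|\le\delta}|V(t,q+h,c)-V(t,q,c)|\le C\,m^{7/6}\sigma^{-1}\delta^{2/3}.$$

*The expectation is an outer expectation if the supremum is not measurable.*

*Proof.* Put $\gamma=\sqrt m/\sigma\ge\frac12$ and $\rho=(m\delta)^{1/3}$. The bound to be proved is $C\gamma\rho^2$. The function $V$ is 1-Lipschitz in $c$, and $|V|\le1+\|c\|$. So we may assume $\rho\le1$.

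All velocities below are bounded by an absolute constant. For $t\le0$ we set $V$ equal to a sufficiently large absolute constant. This preserves concavity, and it preserves (2.2) for these velocities.

*Step 1.* Let $z'=z\circ(s_0,h_0,k_0)$, where $(s_0,h_0,k_0)$ is fixed and $|s_0|,\|k_0\|\le C$. We claim that, for $|s|,\|k\|\le C$,

$$\begin{aligned}\mathbb E\,|V(z')-V(z'\circ(s,0,0))|&\le C\gamma|s|,\\ \mathbb E\,|2V(z')-V(z'\circ(0,0,k))-V(z'\circ(0,0,-k))|&\le C\gamma\|k\|^2.\end{aligned}\tag{3.8}$$

Both integrands have constant sign, so the absolute values can be taken outside. Translating a uniform point of a cube of side $\sigma$ by $a$ changes the mean of a function $g$ by at most $2\|g\|_\infty\|a\|_1/\sigma$.

For the first line, condition on $c$ and translate $(t,q)$ by $(s,s(c+k_0))$. For the second, let $g(z)=V(z')-V(z'\circ(0,0,k))$. Then $|g|\le\|k\|$, and the integrand is $g(z)-g(z+(0,s_0k,-k))$. This proves (3.8).

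*Step 2.* Fix $s>0$ and $k$. For a given velocity $c$, put $V_j(t,q)=V(t,q,c+jk)$ for $j=0,\pm1$. Let $S$ and $J$ be the operators that translate $(t,q)$ by $(s,sc)$ and $(0,sk)$. Put

$$\Gamma=2V_0-V_1-V_{-1},\qquad\Gamma_j=(1-SJ^j)V_j.$$

Since $(1-SJ)(1-SJ^{-1})=(1-S)^2+S(2-J-J^{-1})$, we have

$$2S(2-J-J^{-1})V_0=(1-SJ)(1-SJ^{-1})\Gamma+(1-SJ^{-1})\Gamma_1+(1-SJ)\Gamma_{-1}-2(1-S)\Gamma_0.$$

Apply $S^{-1}$ and evaluate at $z'$. Every term on the right is covered by (3.8).

Let $\Delta_h$ be the forward difference in $q$. For $0<\|h\|\le1$, the choice $s=\|h\|^{2/3}$, $k=h/s$ gives $\mathbb E|\Delta_h^2V(z')|\le C\gamma\|h\|^{2/3}$. For $\|h\|>1$ this holds by boundedness. The identity $\Delta_h=\frac12\Delta_{2h}-\frac12\Delta_h^2$ gives $\Delta_hV=-\sum_{i\ge0}2^{-i-1}\Delta^2_{2^ih}V$. Hence

$$\mathbb E|\Delta_hV(z')|\le C\gamma\|h\|^{2/3}.\tag{3.9}$$

*Step 3.* For almost every $z$, put $W_z(s,h,k)=V(z\circ(s,h,k))-V(z)-\langle\nabla_cV(z),k\rangle$. Pass from $z$ to $z\circ(s,h,k)$ by the successive factors $(0,0,k)$, $(s,0,0)$, and $(0,h-sk,0)$. By concavity, the remainder in the first step is bounded by the second difference in (3.8). Thus (3.8) and (3.9) give

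$$\mathbb E|W_z(\zeta)|\le C\gamma\rho^2\quad\text{for each fixed }\zeta\in Q_{9\rho}.\tag{3.10}$$

Let $\|h\|\le\delta$. Apply both lists of Lemma 3.3 to $W_z$ at $(0,h,0)$ with $s=\rho^2$, and average over $k,l\in\rho B$. In a term with data $(\epsilon,a,b)$ substitute

$$k'=k+\frac h{\epsilon as},\qquad l'=l-\frac h{\epsilon bs}.$$

The argument of $W_z$ becomes $(\epsilon s,\epsilon ask',ak'+bl')$, with $k',l'\in(1+1/m)\rho B$. Since $(1+1/m)^{2m}<8$, the number $|W_z(0,h,0)|$ is at most $C$ times a sum of a fixed number of averages of $|W_z|$ over these larger balls. The averages do not depend on $h$, and (3.10) completes the proof. ∎

## 4. Necessary optimality conditions.

In this section $X$ and $\Omega$ are polyhedral, and the data are defined on an open set containing $X\times\Omega$. That calmness of an order below one can produce multipliers for smooth data is known from nonlinear programming; see Yang and Meng [21]. We need the following version.

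LEMMA 4.1. *Let $f$ be Fréchet differentiable at a feasible point $\bar w=(\bar x,\bar y)$, and let $G$ be $C^{1,1/2}$ near $\bar w$. If $P(t,q,c)$ is calm of order $2/3$ at $\bar w$ with every constant $\mu>0$, then (2.1) holds.*

*Proof.* Let $\ell$ be the derivative of the objective at $\bar w$, and put $G_0(w)=G(\bar w)+\nabla G(\bar w)(w-\bar w)$. We claim that $\bar w$ is a local solution of

$$\min\ \ell(w)\quad\text{s.t.}\quad w=(x,y),\quad x\in X,\quad0\in G_0(w)+N(y,\Omega).\tag{4.1}$$

The graph of $N_\Omega$ is a finite union of polyhedral sets. Let $w$ be feasible for (4.1) and close to $\bar w$. Then $(y,-G_0(w))$ lies in one of these sets that also contains $(\bar y,-G_0(\bar w))$. Hence $w_\lambda=\bar w+\lambda(w-\bar w)$ is feasible for (4.1) for all $\lambda\in[0,1]$.

It follows that $w_\lambda$ is feasible for $P(t,q+h_\lambda,c)$, where

$$h_\lambda=G_0(w_\lambda)-G(w_\lambda)=O(\lambda^{3/2}).$$

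Calmness gives $\lambda\ell(w-\bar w)+o(\lambda)\ge-C\mu\lambda$ for small $\lambda$, with $C$ independent of $\mu$. Since $\mu$ is arbitrary, $\ell(w-\bar w)\ge0$. This proves the claim.

Problem (4.1) involves $x$ only through finitely many continuous linear functionals. Taking the quotient by their common kernel makes it finite dimensional. Proposition 2.3 now gives (2.1). ∎

Call a feasible point $(\bar x,\bar y)$ a *solution local in $x$* if it is a global solution after $X$ is replaced by its intersection with a neighborhood of $\bar x$. Every global solution has this property.

THEOREM 4.2. *Assume* (A). *Let $X$ be a polyhedral subset of a separable Banach space and let $\Omega$ be a polytope. Let $f$ be Fréchet differentiable, and let $F$ and $\nabla_yf$ be $C^{1,1/2}$. Then, for almost every $(t,q,c)\in(0,\infty)\times R^{2m}$, the Kuhn–Tucker condition (2.1) holds at every solution of $P(t,q,c)$ that is local in $x$. If $f$ depends on $x$ only, the same is true at $t=0$ for almost every $(q,c)$.*

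*Proof.* Let $\{O_i\}$ be a countable base of open sets. Apply Theorem 3.7 to each nonempty set $X\cap O_i$, and discard the union of the exceptional sets of parameters. A solution local in $x$ is a global solution over some $X\cap O_i$ with $\bar x\in O_i$. The problem is therefore calm of order $2/3$ there with every constant, and Lemma 4.1 applies. In the last case $P(t,q,c)$ does not depend on $t$. ∎

## 5. Sharpness of the exponents.

THEOREM 5.1. *There are boxes $X\subset R^{n+1}$ and $\Omega\subset R^4$ and a mapping $F$, monotone and quadratic in $y$ and of class $C^{1,\alpha}$ for every $\alpha<1/2$, with the following property. Let $f=0$. For all $(q,c)$ in a set of positive measure:*

(a) *$P(0,q,c)$ has global solutions, and (2.1) fails at each of them.*

(b) *There is a global solution at which the problem is not calm of any order $\theta>2/3$.*

We first construct a function $U$ that decreases rapidly along curves issuing from a set of positive measure. We then build a problem whose optimal value on that set is determined by $U$. As in Whitney's example [20], roughness is hidden by a parametrization whose derivative vanishes on a compact set.

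Write $w=(r,p,v)\in R\times R^2\times R^2$. Let $j_0$ be large, and let all sums run over indices at least $j_0$. In particular, we require $\varepsilon:=\sum j^{-2}\le1/20$. Let $e_j=(1,0)$ for odd $j$ and $e_j=(0,1)$ for even $j$. Define

$$s_j=2^{-j^2},\qquad\delta_j=s_j^{3/2},\qquad\chi_j=\sin^2\frac{\pi r}{s_j},\qquad\varphi_j=\frac{\langle p-(r\bmod s_j)v,\ e_j\rangle}{\delta_j},$$

$$U(w)=-r-\tfrac12\|v\|^2+\sum_jR_j(w),\qquad R_j=j^{-2}s_j\chi_j\cos\varphi_j.$$

Each $R_j$ is $C^1$, because $\chi_j$ vanishes to second order where $\varphi_j$ jumps. Direct calculation gives

$$|\partial_rR_j+\langle v,\nabla_pR_j\rangle|\le\pi j^{-2},\qquad\|\nabla_v^2R_j\|\le j^{-2},$$

$$|R_j(r,p+h,v)-R_j(r,p,v)|\le j^{-2}s_j\min\{2,\|h\|/\delta_j\}\le2j^{-2}\|h\|^{2/3}.$$

Hence $\nabla_v^2U\preceq-\frac12I$. Since $\|s(\omega-v)\|^{2/3}\le s+\|\omega-v\|^2$, we also have

$$U(r+s,p+s\omega,v)\le U(r,p,v)+\tfrac12\|\omega-v\|^2\qquad(s\ge0,\ \omega\in R^2).\tag{5.1}$$

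On bounded sets, $R_j$ and $\nabla_vR_j$ are bounded by $j^{-2}\delta_j^{1/3}$ and have Lipschitz constants at most $Cj^{-2}\delta_j^{-2/3}$. So $U$ and the functions

$$b(w)=\nabla_vU(w),\qquad\beta(w)=U(w)-\langle v,b(w)\rangle$$

are locally Hölder continuous with exponent $1/3$.

Let

$$Z=\{w\in[0,1]^5:\chi_j^2\sin^2\varphi_j\ge j^{-12}\ \ \forall j\ge j_0\}.$$

Each of the inequalities $\chi_j<j^{-4}$ and $|\sin\varphi_j|<j^{-2}$ defines a subset of $[0,1]^5$ of measure $O(j^{-2})$. Thus the compact set $Z$ has positive measure if $j_0$ is large.

Fix a smooth function $\vartheta:R\to[0,1]$ that is $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Put

$$\tau_j=s_{j+2},\qquad h_j(w)=\delta_j\chi_j\sin\varphi_j\,e_j,\qquad h(w,\tau)=\sum_j\vartheta(\tau/\tau_j)h_j(w).$$

The $h_j$ are uniformly Lipschitz on $[0,1]^5$, and $\|h_j\|\le\delta_j$. Hence $h(\cdot,\tau)$ is Hölder continuous there with exponent $1/3$, uniformly in $\tau$.

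LEMMA 5.2. *If $j_0$ is large, then for $w=(r,p,v)\in Z$, $|\tau|\le\tau_{j_0}$, and $v'\in R^2$,*

$$U(r,p+h(w,\tau),v')+|\tau|\le\beta(w)-\tau+\langle v',b(w)\rangle.$$

*Proof.* For $\tau\le0$ we have $h=0$, and the assertion follows from concavity in $v$.

Let $\tau_{J+1}<\tau\le\tau_J$ and write $\vartheta_j=\vartheta(\tau/\tau_j)$. Then $\vartheta_j=0$ for $j<J$ and $\vartheta_j=1$ for $j>J$. Put $w_1=(r,p+h(w,\tau),v)$. Since $\nabla_v^2U\preceq-\frac12I$,

$$U(r,p+h,v')-\beta(w)-\langle v',b(w)\rangle\le\Sigma:=U(w_1)-U(w)+\|b(w_1)-b(w)\|^2.$$

It suffices to prove that $\Sigma\le-2s_{J+2}$.

Let $d_j=\langle h,e_j\rangle/\delta_j$ be the change in the $j$th phase. The change in $\nabla_vR_j$ has norm at most $j^{-2}s_j^{1/2}\chi_j\min\{2,|d_j|\}$. The Cauchy–Schwarz inequality and $\varepsilon\le\frac14$ give

$$\Sigma\le\sum_jj^{-2}s_j\chi_j\Psi(\varphi_j,d_j),\qquad\Psi(\varphi,d):=\cos(\varphi+d)-\cos\varphi+\min\{1,d^2/4\}.$$

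The function $\Psi$ is at most $3$ and is 2-Lipschitz in $d$. By Taylor's formula,

$$\Psi(\varphi,\lambda\sin\varphi)\le-\tfrac14\lambda\sin^2\varphi\qquad(0\le\lambda\le1).$$

Only indices with the parity of $j$ contribute to $d_j$. If $j\le J+1$, those below $j$ contribute nothing. Therefore

$$|d_j-\vartheta_j\chi_j\sin\varphi_j|\le\delta_j^{-1}\sum_{l\ge j+2}\vartheta_l\delta_l\qquad(j\le J+1).$$

For these $j$, the $j$th term in the bound for $\Sigma$ is at most

$$-\tfrac14j^{-14}\vartheta_js_j+2j^{-2}s_j^{-1/2}\sum_{l\ge j+2}\vartheta_l\delta_l.$$

Summed over $j$, the second summands are at most $\sum_l\vartheta_l\delta_ls_{l-2}^{-1/2}=\sum_l4^{1-l}\vartheta_ls_l$. For $j\ge J+2$ we use $\Psi\le3$. Thus, for large $j_0$,

$$\begin{aligned}\Sigma&\le-\sum_{j=J}^{J+1}\vartheta_js_j\big(\tfrac14j^{-14}-4^{1-j}\big)+4\sum_{j\ge J+2}s_j\\&\le-\tfrac18(J+1)^{-14}s_{J+1}+8s_{J+2}\le-2s_{J+2},\end{aligned}$$

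because $s_{J+1}/s_{J+2}=2^{2J+3}$. ∎

*Proof of Theorem 5.1.*

*Step 1: the upper level variable.* Choose $E$, $D$, and $w:E\to Z$ as in Proposition 2.6. Through $w$, regard $r,p,b,\beta,h_j$, and $h(\cdot,\tau)$ as functions on $E$. Each satisfies the hypothesis of Proposition 2.6(b) up to a common constant. Denote their extensions by a tilde. Let $X=D\times[-\tau_{j_0},\tau_{j_0}]$, and for $x=(\xi,\tau)$ put

$$\hat p(x)=\tilde p(\xi)+\sum_j\vartheta(\tau/\tau_j)\tilde h_j(\xi),\qquad\hat\beta(x)=\tilde\beta(\xi)+\Lambda\varrho(\xi)-\tau.$$

Replacing $\xi$ by a nearest point of $E$ changes $\tilde r,\hat p,\tilde b,\tilde\beta$ by $O(d(\xi,E)^9)$. It therefore changes $U(\tilde r,\hat p,v)$ by $O(d(\xi,E)^3)$. If $\Lambda$ is large, Lemma 5.2 gives

$$U(\tilde r,\hat p,v)+|\tau|\le\hat\beta+\langle v,\tilde b\rangle\qquad\forall x\in X,\ v\in[0,1]^2.\tag{5.2}$$

We check the smoothness of $\hat p$. We have $\|\tilde h_j\|\le\delta_j$ and $\|\nabla^2\tilde h_j\|\le C$, so $\|\nabla\tilde h_j\|\le C\delta_j^{1/2}$ by interpolation. Since $\tau_j\le\delta_j^{1/2}$, the derivatives of order $i=1,2$ of the $j$th term of the series are bounded by $C\delta_j\tau_j^{-i}$. Its $C^{1,\alpha}$ norm is therefore at most

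$$C\delta_j\tau_j^{-1-\alpha}=C\,2^{-3j^2/2+(1+\alpha)(j+2)^2}.$$

This is summable for every $\alpha<1/2$. Hence $\hat p\in C^{1,\alpha}$ for these $\alpha$, and termwise differentiation gives $\partial_\tau\hat p(\xi,0)=0$.

*Step 2: the variational inequality.* Write $y=(y_0,y',u)\in R\times R^2\times R$. For a large constant $H$, let

$$\Omega=[-4H,4H]\times[-H,H]^2\times[0,2],$$

$$F(x,y)=\Big(-\tilde r-u,\ \ -\hat p+u(y'-\tilde b),\ \ y_0-\hat\beta-\tfrac12\|y'-\tilde b\|^2\Big).$$

The symmetric part of $\nabla_yF$ is $\operatorname{diag}(0,u,u,0)$, so $F(x,\cdot)$ is monotone on $\Omega$. Consider the parameters

$$q=(r,p,a),\qquad c=\kappa(1,v,\gamma),$$

where $w=(r,p,v)\in Z$, $a,\gamma\in[0,1]$, and $\kappa\in[1,2]$. They form a set of positive measure in $R^8$. Put $V_*=U(w)-\frac12\|v\|^2-a$.

*Step 3: the solutions.* Let $(x,y)$ be feasible. If $y_0=4H$, then $\kappa^{-1}\langle c,y\rangle\ge2H>V_*$.

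Suppose that $y_0<4H$. The first component of the variational inequality gives $u\le r-\tilde r\le1$. The last component then gives

$$y_0\ge\hat\beta+\tfrac12\|\omega\|^2-a,\qquad\omega:=\tilde b-y'.$$

For large $H$, this forces $(y_0,y')$ into the interior of its box. The first three components are therefore equations:

$$r=\tilde r+u,\qquad p=\hat p+u\omega.$$

By (5.2) and (5.1),

$$\begin{aligned}\kappa^{-1}\langle c,y\rangle&\ge\hat\beta+\langle v,\tilde b\rangle+\tfrac12\|\omega-v\|^2-\tfrac12\|v\|^2-a\\&\ge V_*+|\tau|.\end{aligned}\tag{5.3}$$

Now let $\bar\xi\in E$ correspond to $w$, and put

$$\bar x=(\bar\xi,0),\qquad\bar y=\big(\beta(w)+\tfrac12\|v\|^2-a,\ \ b(w)-v,\ \ 0\big).$$

Then $F(\bar x,\bar y)+q=0$ and $\langle c,\bar y\rangle=\kappa V_*$. So $(\bar x,\bar y)$ is a global solution, and every global solution has $\tau=0$ and $|y_0|<4H$.

*Step 4: conclusion.* At any global solution,

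$$\partial_\tau F=\partial_{y_0}F=(0,0,0,1).$$

The variables $\tau$ and $y_0$ are interior to their intervals. Hence the corresponding components of the normal cone and of the coderivative in (2.1) vanish. These two components of (2.1) read $\eta_4=0$ and $\kappa+\eta_4=0$, which is impossible. This proves (a).

For small $\tau>0$, the point $((\bar\xi,\tau),\ \bar y-(\tau,0,0,0))$ is feasible for the parameter $q+(0,h(w,\tau),0)$. Its objective value is $\kappa V_*-\kappa\tau$. By Step 1, $h(w,\tau)=O(\tau^{1+\alpha})$ for every $\alpha<1/2$. Given $\theta>2/3$, choose $\alpha<1/2$ with $\theta(1+\alpha)>1$. Then $\|h(w,\tau)\|^\theta=o(\tau)$, which proves (b). ∎

*Remark.* In particular, ordinary calmness fails on a set of parameters of positive measure. Clarke's theorem therefore does not carry over with exponent one, even to monotone $C^1$ variational inequalities over a box.

## 6. Applications to bilevel programming problems.

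When the lower level is an optimization problem, inequality (2.2) needs no convexity. Let $X$ be any nonempty set. Let $Y(x)$, $x\in X$, be nonempty compact subsets of a fixed ball in $R^m$. Assume that $f(x,\cdot)$ and $g(x,\cdot)$ are continuous on $Y(x)$ and that $f$ is bounded. For $t\in R$ and $q,c\in R^m$, define

$$S(x,t,q)=\operatorname*{argmin}_{y\in Y(x)}\ \{g(x,y)+tf(x,y)+\langle q,y\rangle\}.$$

The optimistic and pessimistic values of the bilevel program are

$$\begin{aligned}V_o(t,q,c)&=\inf_{x\in X}\ \min_{y\in S(x,t,q)}\{f(x,y)+\langle c,y\rangle\},\\ V_p(t,q,c)&=\inf_{x\in X}\ \max_{y\in S(x,t,q)}\{f(x,y)+\langle c,y\rangle\}.\end{aligned}$$

THEOREM 6.1. *Under these assumptions, for almost every $(t,q,c)\in R^{1+2m}$, the values $V_o$ and $V_p$ agree and both satisfy (1.1). The exponent $2/3$ cannot be increased, even for $m=3$, $f=0$, and a convex lower level problem.*

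*Proof.* Let $y\in S(x,t,q)$ and $y'\in S(x,t+s,q+sc)$ with $s>0$. Adding the two optimality inequalities gives $f(x,y')+\langle c,y'\rangle\le f(x,y)+\langle c,y\rangle$. Therefore

$$V_o(z)\le V_p(z)\le V_o(z\circ(-s,0,0))\qquad\forall z,\ \forall s>0.\tag{6.1}$$

The function $V_o$ is locally bounded and concave in $c$, so $V_o\in\mathcal K$. Let $z$ be a point at which $V_o$ has the expansion (3.5). Apply (6.1) at $z\circ(0,h,0)$ and let $s\downarrow0$. For $h=0$ this gives $V_p(z)=V_o(z)$, and for $h\to0$ it gives (1.1) for $V_p$.

For the last assertion, use the notation of section 5 and take

$$g=-\tilde ry_0-\langle\hat p,y'\rangle,$$

$$Y(x)=\big\{(y_0,y')\in[-4H,4H]\times[-H,H]^2:\ y_0\ge\hat\beta+\tfrac12\|y'-\tilde b\|^2\big\}.$$

Let $q=(r,p)$ and $c=\kappa(1,v)$ with $w=(r,p,v)\in Z$ and $\kappa\in[1,2]$. At a lower level solution with $y_0<4H$, the box constraints are inactive. The multiplier $u\ge0$ of the quadratic constraint satisfies $r=\tilde r+u$ and $p=\hat p+u\omega$. So (5.3) holds with $a=0$, and $V_o=\kappa V_*$ at this parameter.

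The points used in Step 4 show that replacing $p$ by $p+h(w,\tau)$ lowers $V_o$ by at least $\kappa\tau$. Since $h(w,\tau)=O(\tau^{1+\alpha})$ for every $\alpha<1/2$, no exponent above $2/3$ is possible. ∎

*Remark.* If $|f|\le1$ and $Y(x)\subset\operatorname{cl}B$, then Theorem 3.8 holds for $V_o$ with the same proof. If $Y(x)=\Omega$ is a fixed polytope, $f$ and $g$ are convex and $C^1$ in $y$, and $t\ge0$, then the optimistic problem is $P(t,q,c)$ with $F=\nabla_yg$. Under the remaining hypotheses of Theorem 4.2, its solutions satisfy (2.1) for almost every parameter. No second order sufficient condition and no uniqueness of the lower level solution are required.
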